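\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bk}{\mathbf{k}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bG}{\boldsymbol{\Gamma}}\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cK}{\mathcal{K}}\newcommand{\cF}{\mathcal{F}}
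\newcommand{\cC}{\mathcal{C}}\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gc}{\Gamma^{\mathrm{c}}}\newcommand{\sub}{\mathrm{sub}}
\newcommand{\SI}{\mathrm{SI}}\newcommand{\eii}{\stackrel{EII}{\to}}

\begin{document}
\title{Completeness Theorems for Existential Information Inequalities with Premises and Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li showed that the elementary rules for existential information inequalities (EIIs) deduce exactly the EIIs that can be verified by substituting tuples of the given variables for the auxiliaries and solving linear programs. We extend this equivalence to arbitrary sets of premises, with or without the union rule, and we relate deducibility to truth over random variables with finite alphabets. Our main result concerns EIIs whose entropies are conditioned on side information, and whose auxiliaries are functions of the other variables and of an independent time-sharing variable. Such an EII is true if and only if time sharing among substitutions satisfies it. If its conclusion consists of conditional independence constraints and one further inequality, then it is true if and only if it can be deduced from true conditional information inequalities by the elementary rules and the union rule. For at most three variables besides the side information, and any number of auxiliaries, no premises are needed. The proof constructs, for every conditional entropic vector, a source on which all such auxiliaries behave almost like time-shared substitutions.
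\end{abstract}

\section{Introduction}

A converse proof in network information theory usually identifies each auxiliary random variable with a tuple of variables that are already present \cite{gallager,egk}. Li \cite{li} formalized this step through existential information inequalities (EIIs), which assert the existence of auxiliaries obeying linear constraints on entropies. He gave six elementary inference rules, and proved that an EII can be deduced from them if and only if it is verified by a search over substitutions, and if and only if it has a certain matrix certificate (Theorem~\ref{thm:li} below).

That theorem leaves two questions. First, it does not cover the two devices by which the framework of \cite{li} proves further EIIs, namely premises (such as the copy lemma) and the union rule for case analysis. Second, none of its three conditions refers to actual random variables. When the search fails, we learn nothing about auxiliaries of other kinds.

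In this paper, we address both questions for random variables with finite alphabets.
\begin{enumerate}
\item For any set of premises, with or without the union rule, deducibility is equivalent to the success of a search algorithm, to the existence of a matrix certificate, and to validity in polymatroid models over ordered vector spaces (Theorem~\ref{thm:premise}). With no premises and no union rule, the first three conditions are those of \cite{li}.
\item With the true conditional information inequalities (CIIs) as premises, the elementary rules deduce exactly the EIIs whose auxiliaries can be computed by one function that does not depend on the distribution. Adding the union rule amounts to letting the function depend on the entropic vector (Theorem~\ref{thm:free}).
\item Our main result is a completeness theorem in the usual sense (Theorem~\ref{thm:main}). Condition all entropies in an EII on side information $Z$ and an independent time-sharing variable $Q$, and require the auxiliaries to be functions of $Q$ and the given variables $X^n$. The resulting EII is true if and only if time sharing among substitutions satisfies it. If the original conclusion consists of conditional independence constraints and one further inequality, then the resulting EII is true if and only if it can be deduced from true CIIs by the elementary rules and the union rule. For $n\le3$, no premises are needed, whatever the number of auxiliaries.
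\end{enumerate}
For the EIIs in the last case, a failed search therefore shows that the statement is false. We do not obtain completeness for all true EIIs. No sound, recursively enumerable system can achieve this, since the true unconditional inequalities are not recursively enumerable \cite{chen}.

The paper proceeds as follows. In Section~\ref{sec:pre}, we recall EIIs and their inference rules. In Section~\ref{sec:premise}, we treat arbitrary premises. In Section~\ref{sec:cii}, we specialize to CII premises. In Section~\ref{sec:si}, we study EIIs with side information. In Section~\ref{sec:ex}, we give examples. The two longer proofs are in the appendix.

\subsection{Related Works}

The linear programming method for information inequalities is due to Yeung \cite{yeung}. Non-Shannon-type inequalities and the copy lemma originate in \cite{zy97,zy98,dfz}; see \cite{csirmaz} for a survey. Undecidability was proved for CIIs in \cite{liund,ky}, and for unconditional inequalities by Chen \cite{chen}. Abo Khamis, Kolaitis, Ngo and Suciu \cite{akns} studied Boolean combinations of information inequalities, without existential quantifiers. We know of no earlier extension of the equivalence in \cite{li} to premises or to the union rule.

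Our search with premises is a form of the chase \cite{bv}, and its completeness proof adapts a standard argument for coherent logic \cite{bc}. The point that needs attention is that the union rule only splits into closed half-spaces. Section~\ref{sec:cii} relies on the canonical Ramsey theorem of Erd\H{o}s and Rado \cite{er}, which has been used in a similar way to put parallel algorithms in normal form \cite{mw}.

The entropy profiles obtainable by adjoining one auxiliary to a pair of random variables were studied by Li and El Gamal \cite{leg} and by Matveev and Romashchenko \cite{mr}. Random constructions of pairs with few extensions go back to work on Kolmogorov complexity \cite{cmrsv}. Our construction combines random labeling with a mixture of scales that the encoder cannot tell apart. The latter idea is known from lower bounds for one-way variable-length coding with side information \cite{kw,ay}. The new ingredient is Theorem~\ref{thm:rigid}, which controls the whole profile of any number of auxiliaries, for every prescribed conditional entropic vector. Its proof uses standard information-density estimates \cite{han}.

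\subsection*{Notations}

All random variables have finite alphabets, and logarithms are to the base $2$. Let $[n]=\{1,\ldots,n\}$, $X^n=(X_1,\ldots,X_n)$, $X_{\cS}=(X_i)_{i\in\cS}$ and $X_{-a}=X_{[n]\setminus\{a\}}$. The symbol $\succeq$ denotes entrywise comparison, and $[\bA;\bB]$ is $\bA$ stacked above $\bB$. Vectors $\bk\in\mathbb{R}^{2^n-1}$ are indexed by the nonempty subsets of $[n]$, and we set $\bk_\emptyset=0$. We take $n\ge1$ and $l\ge0$.

\section{Existential Information Inequalities and Inference Rules}\label{sec:pre}

Let $\bh(X^n)=(H(X_{\cS}))_{\cS}$ and $\bh(X^n|Z)=(H(X_{\cS}|Z))_{\cS}$. Write $\Gamma_n^*$ for the set of all $\bh(X^n)$, and $\Gc_n$ for the set of all $\bh(X^n|Z)$. Write $\Gamma_n=\{\bk:\bG_n\bk\succeq0\}$ for the cone defined by the Shannon inequalities. Then $\Gamma_n^*\subseteq\Gc_n\subseteq\Gamma_n$, and all three sets are closed under addition. The set $\Gc_n$ is a convex cone, since we can also make $X^n$ constant on an independent event revealed by $Z$.

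The cone $\Gamma_3$ is generated by the seven vectors $\bk_{\cS}=\mathbf{1}\{\cS\cap\cR\ne\emptyset\}$, $\emptyset\neq\cR\subseteq[3]$, and the vector $\bk_{\cS}=\min\{|\cS|,2\}$ \cite{zy97,hrsv}. All nonnegative multiples of the first seven are entropic, and so is the last vector. Hence
\begin{equation}\label{eq:small}
\text{for $n\le3$, every $\bk\in\Gamma_n$ has a positive multiple in $\Gamma_n^*$, and $\Gc_n=\Gamma_n$.}
\end{equation}

Following \cite{li}, an \emph{EII}, written $\bA\eii\bB$, is a statement
\[
\forall X^n:\ \big(\bA\bh(X^n)\succeq0\ \to\ \exists U^l:\ \bB\bh(X^n,U^l)\succeq0\big).
\]
It is a \emph{CII} if $l=0$. For $\bS\in\{0,1\}^{l\times N}$, let $\bS\circ X^N$ be the sequence whose $i$-th entry is the tuple $(X_j)_{j:\bS_{i,j}=1}$. Let $\sub(\bS)$ be the matrix satisfying $\bh(\bS\circ X^N)=\sub(\bS)\bh(X^N)$. For $N\ge n$, define $\bB_{\bS}$ by
\[
\bB_{\bS}\bh(X^N)=\bB\bh(X^n,\bS\circ X^N).
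\]
Unless stated otherwise, $N=n$. The \emph{elementary rules} are the following.
\begin{enumerate}
\item (Sha) $\forall X,Y,Z:\ I(X;Y|Z)\ge0$.
\item (SubV) In an EII, replace $X^n$ by $\bS\circ Y^{n'}$ and quantify universally over $Y^{n'}$.
\item (SubA) Infer $\bA\eii\bB$ from $\forall X^n:(\bA\bh(X^n)\succeq0\to\exists V^{l'}:\bB\bh(X^n,\bS\circ(X^n,V^{l'}))\succeq0)$, where $l'\ge0$.
\item (Cone) $\bA\eii\bD\bA$ for $\bD\succeq0$.
\item (Tran) Infer $\bA\eii\bC$ from $\bA\eii\bB$ and $\bB\eii\bC$. The auxiliaries of $\bA\eii\bB$ are universally quantified in $\bB\eii\bC$.
\item (Abs) Add the hypothesis of an EII to its conclusion.
\end{enumerate}
The \emph{union rule} infers $\bA\eii\bB$ from $[\bA;\bc^T]\eii\bB$ and $[\bA;-\bc^T]\eii\bB$.

\begin{thm}[Li \cite{li}]\label{thm:li}
The following conditions on $\bA\eii\bB$ are equivalent:
\begin{enumerate}
\item It is deducible by the elementary rules.
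\item It is \emph{trivial}: some $\bS$ satisfies $\bB_{\bS}\bk\succeq0$ for all $\bk\in\Gamma_n$ with $\bA\bk\succeq0$.
\item $\bB_{\bS}=\bD[\bA;\bG_n]$ for some $\bS$ and some $\bD\succeq0$.
\end{enumerate}
\end{thm}

\section{Auxiliary Searching with Premises and Case Splitting}\label{sec:premise}

Fix a goal $\bA\eii\bB$ and a set $\cP$ of EIIs, called premises. A \emph{state} $(N,\bE)$, with $N\geq n$, represents variables $X^N$ subject to $\bE\bh(X^N)\succeq0$. The initial state is $(n,\bA)$.

Consider a premise $\bC\eii\bC'$ with $n'$ universal variables and $l'$ auxiliaries. An \emph{instance} of it is a choice of $n'$ subsets of the current variables, recorded as $\bT\in\{0,1\}^{n'\times N}$. The \emph{hypothesis} of the instance is $\bC\,\sub(\bT)$. To \emph{apply} the instance is to pass to the state $(N+l',\bE')$, where $\bE'$ expresses
\[
\bE\bh(X^N)\succeq0\ \wedge\ \bC'\bh(\bT\circ X^N,X_{N+1},\ldots,X_{N+l'})\succeq0 .
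\]
The variables $X^n$ have \emph{depth} $0$. The depth of an instance, and of the variables it creates, is one more than the largest depth of a variable it uses (or $1$ if it uses none).

Algorithm~\ref{alg:search} takes a finite set $\cP_0\subseteq\cP$ and a depth bound $d$. Each of its tests consists of finitely many linear programs, and ties may be broken in any fixed way.

\begin{algorithm}[H]
\caption{$\textsc{Search}(\cP_0,d,N,\bE)$}\label{alg:search}
\begin{algorithmic}[1]
\State $\cC\gets\{\bk\in\Gamma_N:\bE\bk\succeq0\}$
\State $\mathcal{I}\gets$ the instances of premises in $\cP_0$ of depth at most $d$ not yet applied on this branch
\State \textbf{if} $\bB_{\bS}\bk\succeq0$ on $\cC$ for some $\bS\in\{0,1\}^{l\times N}$, \textbf{return} success
\State \textbf{if} the hypothesis of an instance in $\mathcal{I}$ is $\succeq0$ on $\cC$, apply it and \textbf{return} the result for the new state
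\State \textbf{if} splitting is enabled, and a row $\bc^T$ of some $\bB_{\bS}$ or of the hypothesis of an instance in $\mathcal{I}$ takes both positive and negative values on $\cC$, search $(N,[\bE;\bc^T])$ and $(N,[\bE;-\bc^T])$, and \textbf{return} success if both succeed and failure otherwise
\State \textbf{return} failure \label{line:fail}
\end{algorithmic}
\end{algorithm}

The algorithm terminates. By induction on the depth, the number of instances applied on a branch is bounded. Between two applications, each of finitely many rows is split at most once.

\begin{defn}
A \emph{certificate} is a finite tree of states with root $(n,\bA)$, in which each node $(N,\bE)$ is one of the following:
\begin{itemize}
\item a \emph{leaf}, with $\bS\in\{0,1\}^{l\times N}$ and $\bD\succeq0$ such that $\bB_{\bS}=\bD[\bE;\bG_N]$;
\item a \emph{premise node}, with an instance of a premise in $\cP$ and $\bD\succeq0$ such that $\bC\,\sub(\bT)=\bD[\bE;\bG_N]$, whose only child results from applying the instance;
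\item a \emph{split node}, with children $(N,[\bE;\bc^T])$ and $(N,[\bE;-\bc^T])$.
\end{itemize}
\end{defn}

\begin{defn}
A \emph{polymatroid model} is a set $\Omega$ with a monotone submodular function $\rho$ from the finite subsets of $\Omega$ to a partially ordered real vector space, such that $\rho(\emptyset)=0$. It is \emph{totally ordered} if the vector space is. An EII \emph{holds} in the model if it is true when random variables are read as finite subsets of $\Omega$, tuples as unions, and $H$ as $\rho$.
\end{defn}

The next theorem is proved in Appendix~\ref{app:premise}.

\begin{thm}\label{thm:premise}
For any set of premises $\cP$ and any EII $\bA\eii\bB$, the following are equivalent:
\begin{enumerate}
\item It is deducible from $\cP$ by the elementary rules and the union rule.
\item $\textsc{Search}(\cP_0,d,n,\bA)$, with splitting, succeeds for some finite $\cP_0\subseteq\cP$ and some $d$.
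\item It has a certificate.
\item It holds in every totally ordered polymatroid model in which all members of $\cP$ hold.
\end{enumerate}
The four statements are also equivalent if we omit the union rule, disable splitting, forbid split nodes, and allow all polymatroid models, respectively.
\end{thm}

\section{Conditional Information Inequalities as Premises}\label{sec:cii}

Let $\cK$ be one of the families $\Gamma$, $\Gc$, $\Gamma^*$, and let $\cK_n(\bA)=\{\bk\in\cK_n:\bA\bk\succeq0\}$. Let $\cP_{\cK}$ be the set of CIIs, in any number of variables, that are valid on $\cK$. Thus $\cP_{\Gamma^*}$ is the set of true CIIs. By Theorem~\ref{thm:li}, the members of $\cP_\Gamma$ are deducible without premises.

\begin{prop}\label{prop:cii}
An EII $\bA\eii\bB$ is deducible from $\cP_{\cK}$
\begin{enumerate}
\item by the elementary rules if and only if $\exists\bS\ \forall\bk\in\cK_n(\bA):\ \bB_{\bS}\bk\succeq0$;
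\item by the elementary rules and the union rule if and only if $\forall\bk\in\cK_n(\bA)\ \exists\bS:\ \bB_{\bS}\bk\succeq0$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
For nonempty $\mathcal{L}\subseteq\cK_n$, take $\Omega=[n]$ and $\rho(\cF)=(\bk_{\cF})_{\bk\in\mathcal{L}}\in\mathbb{R}^{\mathcal{L}}$, ordered pointwise. All members of $\cP_{\cK}$ hold in this model, because $\cK$ is closed under substitution. Theorem~\ref{thm:premise} gives the ``only if'' directions, with $\mathcal{L}=\cK_n(\bA)$ and $\mathcal{L}=\{\bk\}$ respectively.

For the converse in 1), apply (SubA) to the premise $\bA\eii\bB_{\bS}$. For the converse in 2), use the union rule on every row of every $\bB_{\bS}$. It remains to deduce $\bE\eii\bB$, where $\bE$ consists of $\bA$ and one of $\pm\bc^T$ for each such row $\bc^T$. For each of these rows that is negative somewhere on $\cK_n(\bE)$, choose a point where it is negative. Let $\bk^*\in\cK_n(\bE)$ be the sum of the chosen points (zero if there are none). These rows are nonpositive on $\cK_n(\bE)$, so they are all negative at $\bk^*$. Hence any $\bS$ with $\bB_{\bS}\bk^*\succeq0$ works on all of $\cK_n(\bE)$, and 1) applies.
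\end{IEEEproof}
\medskip

We next show that the restriction to substitutions loses nothing among deterministic constructions that do not depend on the distribution. Let $f=(f_1,\ldots,f_l)$ with $f_i:\mathbb{N}^n\to\mathbb{N}$. We say that $f$ \emph{works} for a finitely supported $X^n\in\mathbb{N}^n$ if $\bB\bh(X^n,f(X^n))\succeq0$.

\begin{thm}\label{thm:free}
An EII $\bA\eii\bB$ is deducible from the true CIIs
\begin{enumerate}
\item by the elementary rules if and only if a single $f$ works for all $X^n$ with $\bA\bh(X^n)\succeq0$;
\item by the elementary rules and the union rule if and only if, for each $\bk\in\Gamma_n^*(\bA)$, a single $f$ works for all $X^n$ with $\bh(X^n)=\bk$.
\end{enumerate}
For $n\le3$, both equivalences hold without premises. In particular, the condition on $f$ in 1) then characterizes the trivial EIIs.
\end{thm}
\begin{IEEEproof}
The finite canonical Ramsey theorem \cite{er} states the following. Given $n$ and $s$, if $M$ is large enough, then every function $g$ on the increasing $n$-tuples in $[M]$ admits an $s$-element set and an $\cR\subseteq[n]$ such that, for increasing tuples from that set, $g(x)=g(y)$ if and only if $x_{\cR}=y_{\cR}$. Apply it $l$ times, and cut the final set into $n$ consecutive blocks of size $t$. For $M$ large in terms of $n,l,t$, and any $f$ on $[M]^n$, we obtain $t$-element sets $\mathcal{A}_1,\ldots,\mathcal{A}_n$ and a matrix $\bS$ such that
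\begin{equation}\label{eq:ramsey}
\bh(X^n,f(X^n))=\bh(X^n,\bS\circ X^n)\quad\text{whenever }X^n\in\mathcal{A}_1\times\cdots\times\mathcal{A}_n .
\end{equation}
For $f$ defined on $\mathbb{N}^n$, some $\bS$ occurs for infinitely many $t$. Every $X^n$ can be relabeled into one of the corresponding grids without changing $\bh(X^n)$. So if $f$ works for all $X^n$ with $\bh(X^n)$ in a given subset of $\Gamma_n^*$, then $\bB_{\bS}\bk\succeq0$ on that subset. Conversely, each substitution defines such an $f$. The result follows from Proposition~\ref{prop:cii} and \eqref{eq:small}.
\end{IEEEproof}
\medskip

For identities, analyticity removes the dependence on the distribution, and we get completeness for all $n$ and $l$.

\begin{cor}
Suppose that $\bA$ is empty, or that all entries of $\bA\bk$ are positive for some $\bk\in\Gamma_n^*$. Then
\[
\forall X^n:\ \big(\bA\bh(X^n)\succeq0\ \to\ \exists U^l:\ H(U^l|X^n)=0\ \wedge\ \bF\bh(X^n,U^l)=0\big)
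\]
is true if and only if it is trivial.
\end{cor}
\begin{IEEEproof}
Assume it is true. Take $M$ large enough for \eqref{eq:ramsey} with $t=2$, and for the hypothesis to hold on a nonempty open set of positive distributions on $[M]^n$. At each distribution $p$ in this set, $\bF\bh(X^n,f(X^n))=0$ for some $f$. Up to relabeling of values, there are finitely many $f$ on $[M]^n$. For each of them, the left side is continuous in $p$, and real analytic in the interior of the simplex. The zero set of a nonzero analytic function has measure zero, so for some $f$ the left side vanishes for all $p$. By \eqref{eq:ramsey}, $\bF_{\bS}$ annihilates the entropic vectors of all binary sequences. These span $\mathbb{R}^{2^n-1}$, so $\bF_{\bS}=0$ and the EII is trivial. The converse is clear.
\end{IEEEproof}

\section{Existential Information Inequalities with Side Information}\label{sec:si}

The \emph{side information version} of $\bA\eii\bB$, denoted by $\SI(\bA,\bB)$, is the EII
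\begin{align*}
\forall X^n,Z:\ \big(\bA\bh(X^n|Z)\succeq0\ \to\ \exists Q,U^l:\ & I(Q;X^n,Z)=0\ \wedge\ H(U^l|X^n,Q)=0\\
&\wedge\ \bB\bh(X^n,U^l|Q,Z)\succeq0\big).
\end{align*}
The variable $Q$ can serve for time sharing, or as the seed of a random hash function. The auxiliaries may be designed with full knowledge of the joint distribution of $(X^n,Z)$. They cannot observe the value of $Z$.

\subsection{Rigid Sources}

Call $\phi:2^{[l]}\to2^{[n]}$ an \emph{access map} if $\phi(\emptyset)=\emptyset$ and $\phi$ is monotone under inclusion. We think of $X_{\phi(\cT)}$ as the part of $X^n$ revealed by $U_{\cT}$. Substitutions correspond to the access maps with $\phi(\cT)=\bigcup_{i\in\cT}\phi(\{i\})$. The following theorem is proved in Appendix~\ref{app:rigid}.

\begin{thm}\label{thm:rigid}
For every $\bk\in\Gc_n$, $l\ge0$ and $\epsilon>0$, there exist $X^n,Z$ with $\bh(X^n|Z)=\bk$ and the following property. For all $Q,U^l$ with $I(Q;X^n)=I(Q,U^l;Z|X^n)=0$, there is a random access map $\Phi$ such that
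\begin{equation}\label{eq:rigid}
\big|I(X^n;X_{\cS},U_{\cT}|Q,Z)-\Ex\,\bk_{\cS\cup\Phi(\cT)}\big|\le\epsilon\qquad\text{for all }\cS\subseteq[n],\ \cT\subseteq[l].
\end{equation}
If also $H(U^l|X^n,Q)=0$, then $\Phi$ can be taken to be a random substitution. In that case $\bh(X^n,U^l|Q,Z)$ is within $\epsilon$, in every entry, of a convex combination of the vectors $\sub([\bI_n;\bS])\bk$.
\end{thm}

\subsection{Completeness}

A row of $\bB$ is a \emph{conditional independence constraint} if it expresses $-I(\cdot\,;\cdot\,|\,\cdot)\ge0$ for three subtuples of $(X^n,U^l)$. The subtuples may overlap or be empty, so independence and functional dependence are included. We call $\bB$ \emph{simple} if all its rows except at most one are of this kind. This is the form taken by a bound on a quantity that optimizes a linear objective under Markov constraints, such as Wyner's common information.

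\begin{thm}\label{thm:main}
For any EII $\bA\eii\bB$, the following are equivalent:
\begin{enumerate}
\item $\SI(\bA,\bB)$ is true.
\item For every $\bk\in\Gc_n(\bA)$, there is a probability vector $\lambda$ on $\{0,1\}^{l\times n}$ with $\sum_{\bS}\lambda_{\bS}\bB_{\bS}\bk\succeq0$.
\item For every vector $\bmu\succeq0$, $\SI(\bA,\bmu^T\bB)$ is deducible from the true CIIs by the elementary rules and the union rule.
\end{enumerate}
If $\bB$ is simple, they are also equivalent to each of the following:
\begin{enumerate}\setcounter{enumi}{3}
\item $\SI(\bA,\bB)$ is deducible from the true CIIs by the elementary rules and the union rule.
\item $\bA\eii\bB$ is deducible from $\cP_{\Gc}$ by the elementary rules and the union rule.
\end{enumerate}
If $n\le3$, no premises are needed in statements 3--5, and statement 1 is decidable for rational $\bA,\bB$.
\end{thm}
\begin{IEEEproof}
Assume statement 1 and fix $\bk\in\Gc_n(\bA)$. Apply $\SI(\bA,\bB)$ to the source in Theorem~\ref{thm:rigid}. We obtain a probability vector $\lambda^\epsilon$ such that all entries of $\sum_{\bS}\lambda^\epsilon_{\bS}\bB_{\bS}\bk$ are at least $-b\epsilon$, where $b$ depends only on $\bB$. A limit point of $\lambda^\epsilon$ as $\epsilon\to0$ gives statement 2. Conversely, statement 2 gives statement 1 by taking $Q\sim\lambda$ independent of $(X^n,Z)$, and $U^l=\bS\circ X^n$ when $Q=\bS$.

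Next, consider the condition
\begin{equation}\label{eq:star}
\forall\bk\in\Gc_n(\bA)\ \ \exists\bS:\ \bB_{\bS}\bk\succeq0 .
\end{equation}
We claim that \eqref{eq:star} implies statement 4 for any $\bB$, without premises if $n\le3$. Let $\bk'\in\Gamma_{n+1}^*$ satisfy the hypothesis of $\SI(\bA,\bB)$, where the index $n+1$ stands for $Z$. Then $\bk_{\cS}:=\bk'_{\cS\cup\{n+1\}}-\bk'_{\{n+1\}}$ defines a point of $\Gc_n(\bA)$. With $\bS$ from \eqref{eq:star}, the substitution $Q=\emptyset$, $U^l=\bS\circ X^n$ satisfies the conclusion at $\bk'$. Proposition~\ref{prop:cii} now gives statement 4. If $n\le3$, the same argument applies to every $\bk'\in\Gamma_{n+1}$ satisfying the hypothesis, because $\bk\in\Gamma_n=\Gc_n$. This proves the claim.

Statement 2 implies \eqref{eq:star} with $\bmu^T\bB$ in place of $\bB$, and hence statement 3. Conversely, statement 3 makes each $\SI(\bA,\bmu^T\bB)$ true. By the first paragraph, $\max_{\bS}\bmu^T\bB_{\bS}\bk\ge0$ for all $\bmu\succeq0$ and $\bk\in\Gc_n(\bA)$. For fixed $\bk$, the minimax theorem for matrix games gives statement 2.

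Now let $\bB$ be simple and assume statement 2. A conditional independence row is nonpositive in every $\bB_{\bS}\bk$, so it vanishes whenever $\lambda_{\bS}>0$. The remaining row, if any, is nonnegative for at least one such $\bS$. Thus statement 2 is equivalent to \eqref{eq:star}. This condition implies statement 4, which implies statement 1. It is also equivalent to statement 5, by Proposition~\ref{prop:cii}.

Finally, for $n\le3$ we may replace $\Gc_n$ by $\Gamma_n$. This removes the premises from statement 5. It also turns statement 2 into a first-order sentence over the real field, which is decidable \cite{tarski}.
\end{IEEEproof}

\begin{rem}
The restrictions in Theorem~\ref{thm:main} are needed. The EII $\forall X\,\exists U:2H(U)=H(X)$ has two rows and satisfies statement 2. It violates statements 4 and 5, as a fair bit $X$ with constant $Z$ shows. For $n=4$, the Zhang--Yeung inequality \cite{zy98} satisfies statement 1 with $l=0$, but is not deducible without premises.
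\end{rem}

\subsection{Private Randomness}

We now let the auxiliaries be the output of any channel with input $X^n$. Suppose that each row of $\bB\bh(X^n,U^l)$ is a linear combination of the terms $H(X_{\cS}|U_{\cT})$. For an access map $\phi$, define $\bB_\phi\bk$ by replacing each such term with $\bk_{\cS\cup\phi(\cT)}-\bk_{\phi(\cT)}$. For these conclusions, the only new technique that private randomness provides is secret sharing.

\begin{thm}\label{thm:markov}
For $\bB$ of this form, the EII
\[
\forall X^n,Z:\ \big(\bA\bh(X^n|Z)\succeq0\ \to\ \exists U^l:\ I(U^l;Z|X^n)=0\ \wedge\ \bB\bh(X^n,U^l|Z)\succeq0\big)
\]
is true if and only if, for every $\bk\in\Gc_n(\bA)$, some probability vector $\lambda$ on access maps satisfies $\sum_\phi\lambda_\phi\bB_\phi\bk\succeq0$. If moreover $l=1$ and $\bB$ is simple, it is true if and only if it is deducible from the true CIIs by the elementary rules and the union rule. In that case no premises are needed for $n\le3$.
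\end{thm}
\begin{IEEEproof}
We have $H(X_{\cS}|U_{\cT},Z)=I(X^n;X_{\cS},U_{\cT}|Z)-I(X^n;U_{\cT}|Z)$. Necessity follows from Theorem~\ref{thm:rigid} with constant $Q$, by letting $\epsilon\to0$ as before.

For sufficiency, we use additive secret sharing \cite{bl}. Draw $\Phi\sim\lambda$ independently of $(X^n,Z)$. Independently for each nonempty $\cT$, encode $X_{\Phi(\cT)}$ in a cyclic group and split it into $|\cT|$ shares, uniformly subject to their sum. Give one share to each $i\in\cT$, and let $U_i$ consist of $\Phi$ and the shares given to $i$. For nonempty $\cT$, the tuple $U_{\cT}$ determines $(\Phi,X_{\Phi(\cT)})$. By monotonicity, it is conditionally independent of $(X^n,Z)$ given this pair. Hence $\bB\bh(X^n,U^l|Z)=\sum_\phi\lambda_\phi\bB_\phi\bk$.

For $l=1$, every access map is a substitution. For simple $\bB$ we then obtain \eqref{eq:star}, and Proposition~\ref{prop:cii} applies as in the proof of Theorem~\ref{thm:main}.
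\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Functional Representation Lemma}

The functional representation lemma \cite{egk} is the true EII $\forall X,Y\,\exists U:I(X;U)=H(Y|X,U)=0$. No substitution satisfies it when $H(X)=H(Y)=2$ and $H(X,Y)=3$. By Theorem~\ref{thm:main}, its side information version is false.

As a premise, it yields no non-Shannon-type CII, even with the union rule. Given $\bk\in\Gamma_n$, let $\kappa=\bk_{[n]}$. Adjoin to $[n]$ infinitely many elements $e$ of each weight $w(e)\in[0,\kappa]$, and put
\[
\rho(\cF)=\min\Big\{\kappa,\ \bk_{\cF\cap[n]}+\sum_{e\in\cF\setminus[n]}w(e)\Big\}.
\]
This is a real-valued polymatroid model extending $\bk$. The lemma holds in it, with $U$ a fresh element of weight $\kappa-\rho(X)$. By Theorem~\ref{thm:premise}, every deducible CII holds at $\bk$. In particular, the copy lemma, which yields the Zhang--Yeung inequality, is not deducible from the functional representation lemma.

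\subsection{Wyner's Common Information}

Consider the following variant of Wyner's common information \cite{wyner}:
\[
C(X;Y\|Z)=\inf\{I(U;X,Y|Z):\ I(U;Z|X,Y)=I(X;Y|U,Z)=0\}.
\]
The choices $U=X$ and $U=Y$ show that it is at most $m:=\min\{H(X|Z),H(Y|Z)\}$. For every $\bk\in\Gamma_2$ with $I(X;Y|Z)>0$, no better bound in terms of $\bk=\bh(X,Y|Z)$ is possible. Indeed, take the source in Theorem~\ref{thm:rigid}, and let $\theta$ be the probability that $\Phi(\{1\})=\emptyset$. Every feasible $U$ satisfies
\[
0=I(X;Y|U,Z)\ge\theta I(X;Y|Z)-4\epsilon,\qquad I(U;X,Y|Z)\ge(1-\theta)m-\epsilon .
\]
Letting $\epsilon\to0$ proves the assertion.

\appendix

\subsection{Proof of Theorem \ref{thm:premise}}\label{app:premise}

We treat both versions together, in the order $2\Rightarrow3\Rightarrow1\Rightarrow4\Rightarrow2$.

A successful run gives a certificate, with the matrices $\bD$ supplied by Farkas' lemma. Thus statement 2 implies statement 3.

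Assume statement 3. We show, from the leaves upward, that for each node $(N,\bE)$ the EII
\begin{equation}\label{eq:node}
\forall X^N:\ \big(\bE\bh(X^N)\succeq0\ \to\ \exists U^l:\ \bB\bh(X^n,U^l)\succeq0\big)
\end{equation}
is deducible. At a leaf this is Theorem~\ref{thm:li}. At a split node it is the union rule. At a premise node, Theorem~\ref{thm:li} gives $\bE\eii\bC\,\sub(\bT)$. Applying (SubV) to the premise, followed by (Tran) and (Abs), gives $\bE\eii\bE'$, up to a reordering of rows by (Cone). Use (Tran) with \eqref{eq:node} for the child, and then (SubA) to discard the auxiliaries $X_{N+1},\ldots,X_{N+l'}$. This gives \eqref{eq:node}. At the root we obtain statement 1.

The axioms (Sha) and (Cone) hold in every polymatroid model, and the other elementary rules preserve holding in a model. The union rule does so in totally ordered models. Thus statement 1 implies statement 4.

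Now assume that statement 2 fails. For each $\alpha=(\cP_0,d)$, choose a call that reaches line~\ref{line:fail}, with $N_\alpha$ variables and cone $\cC$. We first construct a model $\rho_\alpha$ on $[N_\alpha]$ with three properties:
\begin{enumerate}
\item[(i)] The first $n$ elements satisfy the constraints $\bA$.
\item[(ii)] No $l$ subsets of $[N_\alpha]$, together with the first $n$ elements, satisfy the constraints $\bB$.
\item[(iii)] If an instance of a premise in $\cP_0$ has depth at most $d$ and its hypothesis holds, then it was applied, so its conclusion holds for the variables it created.
\end{enumerate}
Without splitting, take $\rho_\alpha(\cF)=(\bk_{\cF})_{\bk\in\cC}\in\mathbb{R}^{\cC}$, ordered pointwise. An inequality holds in this model exactly when it holds on all of $\cC$. So (i) holds, and the failure of the tests in lines 3 and 4 gives (ii) and (iii).

With splitting, take the real-valued model given by a point $\bk$ in the relative interior of $\cC$. Each row examined in line 5 is either nonnegative or nonpositive on $\cC$. A nonpositive row that vanishes at $\bk$ vanishes on all of $\cC$. So every such row that is nonnegative at $\bk$ is nonnegative on $\cC$, and (i)--(iii) follow in the same way.

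Order the indices $\alpha$ by inclusion of $\cP_0$ and by the size of $d$. This order is directed, so there is an ultrafilter containing $\{\alpha:\alpha\ge\alpha_0\}$ for every $\alpha_0$. The ultraproduct of the value spaces is an ordered real vector space, and it is totally ordered in the version with splitting. Let $\Omega$ consist of the families $e=(e_\alpha)_\alpha$, with $e_\alpha\in[N_\alpha]$, whose depths are bounded. For finite $\cF\subseteq\Omega$, put $\cF_\alpha=\{e_\alpha:e\in\cF\}$, and let $\rho(\cF)$ be the class of $(\rho_\alpha(\cF_\alpha))_\alpha$. The map $\cF\mapsto\cF_\alpha$ preserves unions, and $(\cF\cap\cF')_\alpha\subseteq\cF_\alpha\cap\cF'_\alpha$. Hence $\rho$ is a polymatroid model. A finite system of inequalities holds in it exactly when it holds for almost all $\alpha$, in the sense of the ultrafilter.

By (i) and (ii), the constant families $1,\ldots,n$ show that $\bA\eii\bB$ fails in this model. It remains to check the premises. Suppose that finite subsets of $\Omega$, with all depths at most $r$, satisfy the hypothesis of a premise. For almost all $\alpha$, the hypothesis holds in $\rho_\alpha$, the premise lies in $\cP_0$, and $d>r$. For these $\alpha$, property (iii) provides witnesses of depth at most $r+1$. For the other $\alpha$, use the element $1$. The resulting families belong to $\Omega$ and satisfy the conclusion of the premise. Thus statement 4 fails.

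\subsection{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}

We write $p(\cdot|\cdot)$ for a conditional probability mass function, evaluated at the random variables shown. For any other conditional probability mass function $q$, the variable $\xi=\log(q(A|B)/p(A|B))$ satisfies $\Ex2^\xi\le1$. By Jensen's inequality,
\begin{equation}\label{eq:max}
\Ex2^{\xi_i}\le1\ \text{ for all }i\in[r]\quad\Longrightarrow\quad\Ex\max_i\xi_i\le\log r .
\end{equation}

\emph{The source.} Write $\bk=\bh(Y^n|W)$, and let $\mathcal{Y}_a$ be the alphabet of $Y_a$. Put $\kappa=\bk_{[n]}$ and $\gamma=\kappa+l+2$. We will choose $\eta\in(0,1)$ and positive integers $L,m_1$ at the end. Set $m_0=0$ and $m_{j+1}=\lceil\gamma m_j/\eta\rceil$ for $j\ge1$. Fix an integer $M\ge2$ with $M\ge|\mathcal{Y}_a|^{m_L}$ for all $a$.

Let $J$ take each value $j\in[L]$ with probability $1/(Lm_j)$, and the value $0$ with the remaining probability. Given $J=j$, let $(\bar Y^n,\bar W)$ consist of $m_j$ independent copies of $(Y^n,W)$, so that $\bar Y_a\in\mathcal{Y}_a^{m_j}$. Also given $J=j$, draw independent uniformly random injections $\Pi_a:\mathcal{Y}_a^{m_j}\to[M]$, independently of $(\bar Y^n,\bar W)$. Define
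\[
X_a=\Pi_a(\bar Y_a),\qquad Z=(J,\bar W,\Pi^n).
\]
Given $Z$, the variables $X_a$ and $\bar Y_a$ determine each other. Therefore
\[
\bh(X^n|Z)=\sum_{j=1}^L\frac{m_j\bk}{Lm_j}=\bk .
\]
Moreover, $X^n$ is uniform on $[M]^n$ and independent of $(J,\bar Y^n,\bar W)$.

Let $Q,U^l$ be as in the theorem. The triple $(J,\bar Y^n,\bar W)$ is a function of $(X^n,Z)$. By the Markov condition, $(X^n,Q,U^l)$ is independent of this triple. Put $V_{\cT}=(Q,U_{\cT})$, and define
\[
\delta_{\cR,\cT}=\log\frac{p(V_{\cT}|X^n)}{p(V_{\cT}|X_{\cR})},\qquad
\Psi_j(\cS,\cT)=\min_{\cS\subseteq\cR\subseteq[n]}\Big(\bk_{\cR}+\frac{\delta_{\cR,\cT}}{m_j}\Big)\quad(j\in[L]).
\]
The proof has three steps. We express the mutual information through the $\Psi_j$, compare the $\delta_{\cR,\cT}$ with single-coordinate terms, and show that at most scales each coordinate is either revealed or hidden.

\emph{Step 1: a formula for the mutual information.} Let $\sigma^2$ bound the variances of $\log p(Y_{\cR}|W)$ for all $\cR$. We show that
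\begin{equation}\label{eq:formula}
\Big|I(X^n;X_{\cS},U_{\cT}|Q,Z)-\frac1L\sum_{j=1}^L\Ex\Psi_j(\cS,\cT)\Big|\le\frac{2n+2^n\sigma}{\sqrt{m_1}} .
\end{equation}
Fix $\cS$ and $\cT$, and drop the subscript $\cT$. Put $\iota_{\cR}=-\log p(\bar Y_{\cR}|\bar W,J)$, and
\[
G=\log\frac{p(V|X^n)}{p(V|X_{\cS},Z)},\qquad G^*=\min_{\cR\supseteq\cS}(\iota_{\cR}-\iota_{\cS}+\delta_{\cR}).
\]
Write $\Ex_j$ for expectation given $J=j$. When $J=0$, the sequence $X^n$ is a function of $Z$, so $G=0$. Since $Q$ is independent of $(X^n,Z)$,
\begin{equation}\label{eq:split}
I(X^n;X_{\cS},U_{\cT}|Q,Z)=\bk_{\cS}+I(X^n;V|X_{\cS},Z)=\frac1L\sum_{j=1}^L\Big(\bk_{\cS}+\frac{\Ex_jG}{m_j}\Big).
\end{equation}

For $\cR\supseteq\cS$, we have
\[
p(V|X_{\cS},Z)\ge p(X_{\cR}|X_{\cS},Z)\,p(V|X_{\cR},Z)=2^{\iota_{\cS}-\iota_{\cR}}p(V|X_{\cR},Z).
\]
Hence $G\le G^*+\max_{\cR}\xi_{\cR}$, where $\xi_{\cR}=\log(p(V|X_{\cR})/p(V|X_{\cR},Z))$. As $J$ is part of $Z$, we have $\Ex_j2^{\xi_{\cR}}\le1$. By \eqref{eq:max}, $\Ex_jG\le\Ex_jG^*+n$.

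For the opposite bound, let $w(v|x)$ denote the channel from $X^n$ to $V$, and put $\Pi(y)=(\Pi_a(y_a))_{a\in[n]}$. Then
\[
p(V|X_{\cS},Z)=\sum_{y:\,y_{\cS}=\bar Y_{\cS}}p(y|\bar Y_{\cS},\bar W,J)\,w(V|\Pi(y)).
\]
Condition on $\Theta=(J,\bar Y^n,\bar W,X^n,V)$, which determines $G^*$. By the Markov condition, the $\Pi_a$ are then independent and uniform subject to $\Pi_a(\bar Y_a)=X_a$. Suppose that $y$ agrees with $\bar Y^n$ exactly on the coordinates in $\cR$. Then $\Pi(y)$ is uniform over the $(M-1)^{n-|\cR|}$ points that agree with $X^n$ exactly on $\cR$. On the other hand, $p(V|X_{\cR})$ is the average of $w(V|x)$ over all $M^{n-|\cR|}$ points with $x_{\cR}=X_{\cR}$. Since $M/(M-1)\le2$,
\[
\Ex[w(V|\Pi(y))\,|\,\Theta]\le2^np(V|X_{\cR}).
\]
The total weight of these $y$ in the sum is at most $2^{\iota_{\cS}-\iota_{\cR}}$. It follows that
\[
\Ex[2^{-G}|\Theta]\le2^n\sum_{\cR\supseteq\cS}2^{\iota_{\cS}-\iota_{\cR}-\delta_{\cR}}\le4^n\,2^{-G^*}.
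\]
Jensen's inequality gives $\Ex[G|\Theta]\ge G^*-2n$. Thus $|\Ex_jG-\Ex_jG^*|\le2n$.

Given $J=j$, each $\iota_{\cR}$ is a sum of $m_j$ independent terms with mean $\bk_{\cR}$, so $\Ex_j|\iota_{\cR}-m_j\bk_{\cR}|\le\sigma\sqrt{m_j}$. The $\delta_{\cR}$ are independent of $J$, and $\iota_{\cS}+G^*=\min_{\cR\supseteq\cS}(\iota_{\cR}+\delta_{\cR})$. Consequently
\[
\big|m_j\bk_{\cS}+\Ex_jG-m_j\Ex\Psi_j(\cS,\cT)\big|\le2n+2^n\sigma\sqrt{m_j}.
\]
Together with \eqref{eq:split}, this proves \eqref{eq:formula}.

\emph{Step 2: pointwise inequalities.} Put
\[
d_{a,\cT}=\delta_{[n]\setminus\{a\},\cT}=\log\big(M\,p(X_a|X_{-a},V_{\cT})\big).
\]
There is a function $\Delta\ge0$ of $(X^n,Q,U^l)$ with $\Ex\Delta\le c$, where $c$ depends only on $n$ and $l$, such that
\begin{align}
\delta_{\cR,\cT}&\ge-\Delta,\label{eq:a}\\
\delta_{\cR,\cT}&\ge d_{a,\cT}-\Delta&&(a\notin\cR),\label{eq:b}\\
\delta_{\cR,\cT}&\le\delta_{\cR\cup\{a\},\cT}+d_{a,\cT}+\Delta&&(a\notin\cR),\label{eq:c}\\
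d_{a,\cT'}&\le d_{a,\cT}+\Delta&&(\cT'\subseteq\cT),\label{eq:d}\\
d_{a,\cT}&\le\textstyle\sum_{i\in\cT}d_{a,\{i\}}+\Delta&&(\text{if }H(U^l|X^n,Q)=0).\label{eq:e}
\end{align}
To see this, note that the five inequalities say, respectively, that $\Delta$ is at least the logarithm of
\[
\frac{p(V_{\cT}|X_{\cR})}{p(V_{\cT}|X^n)},\quad
\frac{p(V_{\cT}|X_{\cR})}{p(V_{\cT}|X_{-a})},\quad
\frac{p(X_a|X_{\cR},V_{\cT})}{p(X_a|X_{-a},V_{\cT})},\quad
\frac{p(X_a|X_{-a},V_{\cT'})}{p(X_a|X_{-a},V_{\cT})},\quad
\frac{\prod_{i\in\cT}p(U_i|X_{-a},Q)}{p(U_{\cT}|X_{-a},Q)} .
\]
For the third ratio we use $p(X_a|X_{\cR})=1/M$. For the fifth we use $d_{a,\cT}=-\log p(U_{\cT}|X_{-a},Q)$, which holds when $U^l$ is a function of $(X^n,Q)$. Each ratio has mean at most $1$. Take $\Delta$ to be the maximum of $0$ and all these logarithms, and apply \eqref{eq:max}.

\emph{Step 3: separation of scales.} For a given outcome of $(X^n,Q,U^l)$, call $j\in[L]$ \emph{good} if $\Delta\le\eta m_j$ and no $d_{a,\cT}$ lies in $(\eta m_j,\gamma m_j]$. These intervals are disjoint, and there are $n2^l$ numbers $d_{a,\cT}$. With Markov's inequality, we get
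\begin{equation}\label{eq:bad}
\frac1L\sum_{j=1}^L\mathbb{P}(j\text{ is not good})\le\frac{n2^l}{L}+\frac{c}{\eta m_1}.
\end{equation}
Define $\Phi_j(\cT)=\{a:d_{a,\cT}>\gamma m_j\}$ if $j$ is good, and $\Phi_j(\cT)=\emptyset$ otherwise. For good $j$, every $a\notin\Phi_j(\cT)$ has $d_{a,\cT}\le\eta m_j$.

Since $Q$ is independent of $X^n$, we have $d_{a,\emptyset}=0$, so $\Phi_j(\emptyset)=\emptyset$. If $a\in\Phi_j(\cT')$ and $\cT'\subseteq\cT$, then \eqref{eq:d} gives $d_{a,\cT}>(\gamma-\eta)m_j>\eta m_j$, so $a\in\Phi_j(\cT)$. Thus $\Phi_j$ is an access map. Suppose also that $H(U^l|X^n,Q)=0$. If $j$ is good and $a\notin\Phi_j(\{i\})$ for all $i\in\cT$, then \eqref{eq:e} gives $d_{a,\cT}\le(l+1)\eta m_j\le\gamma m_j$. So in this case $\Phi_j$ is a substitution.

Let $j$ be good, and put $\cR^*=\cS\cup\Phi_j(\cT)$. Iterating \eqref{eq:c} and using $\delta_{[n],\cT}=0$, we get $\delta_{\cR^*,\cT}\le2n\eta m_j$. Now let $\cR\supseteq\cS$. If $\cR\supseteq\cR^*$, then \eqref{eq:a} gives
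\[
\bk_{\cR}+\delta_{\cR,\cT}/m_j\ge\bk_{\cR^*}-\eta .
\]
Otherwise $\cR$ misses an element of $\Phi_j(\cT)$, and \eqref{eq:b} gives
\[
\bk_{\cR}+\delta_{\cR,\cT}/m_j\ge\gamma-\eta\ge\kappa\ge\bk_{\cR^*}.
\]
Therefore $|\Psi_j(\cS,\cT)-\bk_{\cS\cup\Phi_j(\cT)}|\le2n\eta$ for good $j$. For any $j$, the choice $\cR=[n]$ and \eqref{eq:a} give $-\Delta/m_1\le\Psi_j\le\kappa$, so the same difference is at most $\kappa+\Delta/m_1$.

Let $\Phi=\Phi_{J'}$, where $J'$ is uniform on $[L]$ and independent of everything else. By \eqref{eq:formula} and \eqref{eq:bad}, the left side of \eqref{eq:rigid} is at most
\[
\frac{2n+2^n\sigma}{\sqrt{m_1}}+2n\eta+\kappa\Big(\frac{n2^l}{L}+\frac{c}{\eta m_1}\Big)+\frac{c}{m_1}.
\]
This bound does not depend on $Q$ or $U^l$. Choosing $\eta$ small, and then $L$ and $m_1$ large, makes it at most $\epsilon$. Finally, if $H(U^l|X^n,Q)=0$, then $I(X^n;X_{\cS},U_{\cT}|Q,Z)=H(X_{\cS},U_{\cT}|Q,Z)$, which gives the last assertion of the theorem.

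\end{document}
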